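\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm,booktabs,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\der}{\mathfrak d}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

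\title{Riemannian Estimation with a Singular Hessian under Markov Dependence:
A Sharp Smoothness Threshold, Newton Refinement, and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a population-loss minimizer on a compact Riemannian manifold can be estimated at the root-$N$ rate from a stationary Markov trajectory if the Hessian may be singular. Let the loss have H\"older smoothness $s$, and let the population loss grow at least as the $p$th power of geodesic distance. For $s\le p$, we construct a fixed two-state model in which no estimator improves on the rate $N^{-1/(2p-2)}$ of sample-average approximation (SAA), even when constants may depend on the law. For $s>p$, one estimator is root-$N$ consistent and asymptotically normal at every law, has excess risk $O(1/N)$, and supports geodesic Wald regions. It knows neither $p$ nor the form of the singularity. The optimal exponent therefore jumps at $s=p$ in every dimension. The estimator applies Newton's method to an equation selected from a finite universal list. Its worst-case error exceeds the SAA bound by at most a logarithmic factor, which is unavoidable for even $p\ge4$. As an application, spherical Fr\'echet means whose sample versions converge at rate $N^{-1/6}$ are estimated at rate $N^{-1/2}$.
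\end{abstract}

\section{Introduction}

Minimizing an empirical loss can be a poor way to locate the minimizer of its expectation. Take an angle $x$, fair random signs $z$, and the loss $\ell(x,z)=\frac12(1-\cos x)^2-z\sin x$. The population loss behaves like $x^4/8$ near its minimizer $0$. If $\bar z_N$ is the average of $N$ signs, the empirical minimizer is close to $(2\bar z_N)^{1/3}$, so its error has order $N^{-1/6}$. The third derivative of the same empirical loss vanishes near $-\bar z_N/3$, whose error has order $N^{-1/2}$. To use this observation, one must know which equation to solve. In several dimensions a loss can be flat to different orders along curved or singular valleys, and these valleys depend on the unknown law.

\citet{chq} analyze sample-average approximation (SAA) on a compact manifold from one Markov trajectory. They obtain root-$N$ limits, risk expansions, Newton refinement, and Wald regions. Their losses have Lipschitz Hessians, and their population Hessian is positive definite at the minimizer. We ask how far positive definiteness can be relaxed before these guarantees become impossible for every estimator.

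The behavior of SAA itself is well understood. Growth of order $p$ gives error $N^{-1/(2p-2)}$ \citep[Theorem~5.52]{vdv}, and this is also the minimax rate in stochastic convex optimization under such a growth condition \citep{rs}. For Fr\'echet means the slowdown is called smeariness \citep{hh,eh,eltzner,naka}. \citet{heh} prove lower bounds for all estimators near laws with nonunique means. These lower bounds let the difficult law change with $N$. They leave open what is possible at each fixed law, which is the setting of the limit and coverage theorems above.

The closest positive results concern moment condition models. \citet{ll} and \citet{sentana} restore the root-$N$ rate by appending equations that express a known rank deficiency, provided the enlarged system is regular. Appending derivatives to regularize a root is known as deflation in numerical analysis \citep{owm,lvz}, and a related desingularization argument appears in \citet{wilkie}. For finite mixtures, \citet{hk} show that pointwise root-$N$ estimation can coexist with a slower minimax rate. We borrow the use of derivative equations and of consistent selection from this work. To our knowledge, it was not known how much smoothness guarantees a regular equation at an arbitrary degenerate minimum, or what is possible with less, even for independent data. Deflation bounds based on complex multiplicity do not answer this: for $u\in\R^2$, the critical point of $|u|^4$ is not even isolated over $\mathbb C$.

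We show that the smoothness $s$ must exceed the growth exponent $p$, and that nothing more is needed. If $s\le p$, a fixed loss and a family of two-state chains defeat every estimator at almost every member of the family. In particular, for losses with only a Lipschitz Hessian, positive definiteness cannot be replaced by any growth exponent that permits a singular Hessian.

If $s>p$, the minimizer is a regular root of one of finitely many polynomial systems in the derivatives of the population loss. The list depends only on the dimension and the number of derivatives. This algebraic statement is the main step of the proof. Selecting a system at a coarse pilot and applying Newton's method gives a root-$N$ limit, risk expansions, and confidence regions. Selection is a form of superefficiency, and we bound its worst-case cost, sharply for even $p\ge4$. When the growth exponent is exact, the jump at $s=p$ also occurs in the ordinary minimax risk.

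Section~\ref{sec:setup} defines the setting and the procedures. Section~\ref{sec:theory} states the upper and lower bounds, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:discussion} discusses limitations. The appendices contain the proofs.

\section{Methodology}\label{sec:setup}

\subsection{Statistical setting}

Let $\M$ be a smooth, compact, connected Riemannian manifold without boundary, with dimension $m\ge1$ and distance $d$. We write $\Exp_x$ for its exponential map and $\Log_x$ for the inverse within the injectivity radius, extended by zero. Observations $\xi_1,\dots,\xi_N$ lie in a standard Borel space $\Xi$ and have marginal $\pi$. The loss $\ell:\M\times\Xi\to\R$ is known, and
\[
 f(x)=\E_\pi\ell(x,\xi),\qquad L_N(x)=\frac1N\sum_{i=1}^N\ell(x,\xi_i).
\]
Exact SAA is a measurable minimizer $\widehat x_N$ of $L_N$. The first two assumptions are those of \citet{chq}.

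\begin{assumption}\label{ass:global}
The loss is measurable in $z$, bounded in absolute value by $B$, and $G$-Lipschitz in $x$.
\end{assumption}

\begin{assumption}\label{ass:chain}
The sequence $(\xi_i)$ is a stationary Markov chain whose transition operator $\mathsf P$ has norm at most $\lambda<1$ on the mean-zero functions in $L^2(\pi)$. Put $\tau_\lambda=(1+\lambda)/(1-\lambda)$.
\end{assumption}

Let $\B_t$ be the open ball of radius $t$ about $0\in\R^m$. Fix finitely many charts $\varphi:\B_2\to\M$ such that the sets $\varphi(\B_1)$ cover $\M$. We take each chart to extend to a smooth embedding of a larger ball, so it is bi-Lipschitz. For $s>2$, write
\[
 s=k+\beta,\qquad k=\lceil s\rceil-1\ge2,\qquad 0<\beta\le1.
\]
A function is of class $\mathcal C^s$ with constant $K$ if its partial derivatives up to order $k$ are bounded by $K$ and those of order $k$ are $\beta$-H\"older with constant $K$. A Lipschitz Hessian corresponds to $s=3$.

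\begin{assumption}\label{ass:local}
There are $x^*\in\M$, $p\ge2$, and $c_0>0$ such that
\begin{equation}\label{eq:growth}
 f(x)-f(x^*)\ge c_0\,d(x,x^*)^p,\qquad x\in\M.
\end{equation}
Let $U_t=\{x:d(x,x^*)<t\}$. There are $r,K>0$ such that, for $\pi$-almost every $z$ and every chart $\varphi$, the function $\ell(\varphi(\cdot),z)$ is of class $\mathcal C^s$ with constant $K$ on $\varphi^{-1}(U_r)$.
\end{assumption}

The case $p=2$ describes a unique minimizer with $\mathsf H:=\Hess f(x^*)\succ0$. For larger $p$, growth can differ between directions. We call $(\pi,\mathsf P)$ a \emph{law}. The \emph{regularity constants} are $B,G,K,c_0,r,s,p$, together with the manifold and its charts.

\subsection{Computed estimators}\label{sec:estimator}

For a function $h$ on an open subset of $\R^m$, collect its Taylor coefficients of orders $1,\dots,k-1$ in
\[
 \mathcal Jh(u)=\bigl(\partial^Ih(u)/I!\bigr)_{1\le|I|\le k-1}\in\R^q,
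\]
where $I$ is a multi-index. A \emph{system} is a polynomial map $\Psi:\R^q\to\R^m$ with rational coefficients. It is \emph{regular for $h$ at $u$} if $\Psi\circ\mathcal Jh$ vanishes at $u$ and has an invertible Jacobian there. This depends only on the derivatives of $h$ at $u$ of orders $1,\dots,k$.

\begin{definition}\label{def:list}
A polynomial $Q(u)=\sum_{1\le|I|\le k}a_Iu^I$ is \emph{admissible} if $Q(u)/|u|^{k+1}\to+\infty$ as $u\to0$. A list of systems is \emph{complete} if, for each admissible $Q$, it contains a system that is regular for $Q$ at $0$.
\end{definition}

Theorem~\ref{thm:list} provides a finite complete list. Put the gradient system, for which $\Psi\circ\mathcal Jh=\nabla h$, at its head. A \emph{candidate} is a pair $(\Psi,\varphi)$ of a listed system and a chart. Order the candidates first by system and then by chart. For a given candidate, write
\[
 j(u,z)=\mathcal J\{\ell(\varphi(\cdot),z)\}(u),\qquad
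 J_N(u)=\frac1N\sum_{i=1}^Nj(u,\xi_i),\qquad F_N=\Psi\circ J_N.
\]

Start from a measurable pilot $\bar x_N$ satisfying
\begin{equation}\label{eq:pilot}
 L_N(\bar x_N)\le\min_\M L_N+N^{-\kappa}
\end{equation}
for some $\kappa>0$, however small. Fix any integers $T_N\to\infty$, and put $\epsilon_N=1/\log N$. The estimator $x_N^\dagger$ is computed in three steps.
\begin{enumerate}
\item \emph{Selection.} Take the first candidate for which $\bar x_N=\varphi(u_0)$ with
\begin{equation}\label{eq:test}
 |u_0|\le1-\epsilon_N,\qquad |F_N(u_0)|\le\epsilon_N,\qquad|\det DF_N(u_0)|\ge\epsilon_N.
\end{equation}
\item \emph{Newton refinement.} Iterate $u_{t+1}=u_t-DF_N(u_t)^{-1}F_N(u_t)$, and put $u^\dagger=u_{T_N}$ and $x'=\varphi(u^\dagger)$.
\item \emph{Safeguard.} Return $x_N^\dagger=x'$ if
\begin{equation}\label{eq:safe}
 L_N(x')\le L_N(\bar x_N)+\omega_Nd(x',\bar x_N)+\omega_N^2\log N.
\end{equation}
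\end{enumerate}
If any step fails or is undefined, return the pilot. For measurability, derivatives are read as limits of finite differences along a fixed sequence of steps. We allow either
\begin{equation}\label{eq:omega}
 \omega_N=N^{-1/2}\log N\qquad\text{or}\qquad\omega_N=A_0(\tau_\lambda\log N/N)^{1/2},
\end{equation}
with $A_0$ from Lemma~\ref{lem:conc}. With the first choice, the procedure uses $k$ but none of $p,c_0,r,K,\lambda$.

\subsection{Covariance estimation and confidence regions}

When the refinement is accepted, form the tangent vectors
\[
 Y_i=-D\varphi(u^\dagger)\,DF_N(u^\dagger)^{-1}D\Psi\bigl(J_N(u^\dagger)\bigr)\,j(u^\dagger,\xi_i)\in T_{x_N^\dagger}\M.
\]
Fix $\nu\in(0,1)$, and let $b_N=\lfloor N^\nu\rfloor$ and $n_N=\lfloor N/b_N\rfloor$. Let $\bar Y_1,\dots,\bar Y_{n_N}$ be the averages over consecutive batches of length $b_N$, with mean $\bar Y$. Following the construction in \citet{chq}, set
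\begin{align*}
 \widehat{\mathsf V}_N&=\frac{b_N}{n_N-1}\sum_{l=1}^{n_N}(\bar Y_l-\bar Y)\otimes(\bar Y_l-\bar Y),\\
 \mathcal R_{N,1-\alpha}&=\bigl\{\Exp_{x_N^\dagger}v:\ N\langle v,\widehat{\mathsf V}_N^{-1}v\rangle\le\chi^2_{m,1-\alpha}\bigr\},
\end{align*}
where $\chi^2_{m,1-\alpha}$ is the chi-squared quantile. The region is empty if any ingredient is undefined.

\section{Theoretical Results}\label{sec:theory}

\subsection{Estimation error, risk, and limiting distribution}

We first record the classical SAA rate in the present setting. A bound is called \emph{uniform} if its constant depends only on the regularity constants and it holds for $N\ge N_0$, where $N_0$ depends only on those constants and $\lambda$.

\begin{proposition}\label{prop:saa}
Under Assumptions~\ref{ass:global}--\ref{ass:local}, uniformly,
\[
 \E d(\widehat x_N,x^*)^2\le C(\tau_\lambda/N)^{1/(p-1)},\qquad
 \E\{f(\widehat x_N)-f(x^*)\}\le C(\tau_\lambda/N)^{p/(2p-2)}.
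\]
\end{proposition}

If $s>p$, the Taylor remainder of $f$ is smaller than the growth in \eqref{eq:growth}, so the Taylor polynomial is admissible. The next theorem then supplies a regular equation without requiring further derivatives.

\begin{theorem}[Universal estimating equations]\label{thm:list}
For every $m\ge1$ and $k\ge2$ there is a finite complete list of systems, computable from $m$ and $k$.
\end{theorem}

\begin{theorem}[Root-$N$ estimation above the threshold]\label{thm:upper}
Suppose Assumptions~\ref{ass:global}--\ref{ass:local} hold with $s>p$. There are a bounded mean-zero function $\zeta:\Xi\to T_{x^*}\M$ and a constant $C$, both depending on the loss and the law, such that for all large $N$, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:bahadur}
 \Bigl\|\Log_{x^*}(x_N^\dagger)-\frac1N\sum_{i=1}^N\zeta(\xi_i)\Bigr\|\le C\Bigl(\frac{\log N}N\Bigr)^{(1+\beta)/2}.
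\end{equation}
Let $\mathsf V=\lim_N\Cov\{N^{-1/2}\sum_{i\le N}\zeta(\xi_i)\}$, which may be singular. Then $\sqrt N\Log_{x^*}(x_N^\dagger)\xrightarrow{d}\mathcal N(0,\mathsf V)$, and
\[
 \E d(x_N^\dagger,x^*)^2=\frac{\tr\mathsf V}N+o(N^{-1}),\qquad
 \E\{f(x_N^\dagger)-f(x^*)\}=\frac{\tr(\mathsf{HV})}{2N}+o(N^{-1}).
\]
If $\mathsf H\succ0$, then $\zeta(z)=-\mathsf H^{-1}\grad\ell(x^*,z)$.
\end{theorem}

Thus the estimator has the same first-order behavior as exact SAA at nondegenerate laws, and it keeps the root-$N$ rate at the degenerate ones.

\subsection{Lower bounds on compact manifolds}

Could another estimator do this with fewer derivatives? A minimax bound cannot rule that out, because Theorem~\ref{thm:upper} allows law-dependent constants. We need a law that stays fixed as $N$ grows. Let $\K\subset[0,1]$ be the middle-thirds Cantor set, and let $\mu$ be the measure under which its ternary digits are independent and uniform on $\{0,2\}$.

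\begin{theorem}[No improvement at or below the threshold]\label{thm:lower}
Let $2<s\le p$, or let $p=2$ and $s>2$. On every $\M$ there is a loss with $\Xi=\{-1,+1\}$ having the following property. For each $\lambda\in[0,1)$, there are laws indexed by $a\in\K$ that satisfy Assumptions~\ref{ass:global}--\ref{ass:local} with common constants and have
\begin{equation}\label{eq:twosided}
 c_0\,d(x,x_a^*)^p\le f_a(x)-f_a(x_a^*)\le C_0\,d(x,x_a^*)^p,\qquad x\in\M.
\end{equation}
For every sequence of possibly randomized estimators $\widetilde x_N$, the inequality
\begin{equation}\label{eq:lower}
 \Pbb_a\bigl\{d(\widetilde x_N,x_a^*)\ge c\,(\tau_\lambda/N)^{1/(2p-2)}\bigr\}\ge\tfrac14
\end{equation}
holds for infinitely many $N$ at $\mu$-almost every fixed $a$. It also holds for some $a$ at every $N\ge\tau_\lambda$. The constant $c>0$ depends only on $\M$ and $p$.
\end{theorem}

By \eqref{eq:twosided}, the theorem also bounds excess risk from below. The model for $p=2$ satisfies \eqref{eq:growth} for every larger exponent, so the rates in Theorem~\ref{thm:upper} cannot be improved either. Table~\ref{tab:rates} summarizes the result.

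\begin{table}[htbp]
\centering
\caption{Optimal rates at a fixed law. For every loss, one estimator attains the listed orders at all laws satisfying the assumptions. For some loss, no estimator attains a smaller order at all such laws.}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
& Squared geodesic risk & Excess risk & Attained by\\
\midrule
$s\le p$ & $N^{-1/(p-1)}$ & $N^{-p/(2p-2)}$ & $\widehat x_N$\\
$s>p$ & $N^{-1}$ & $N^{-1}$ & $x_N^\dagger$\\
\bottomrule
\end{tabular}
\end{table}

Suppose $s\le4$ and $\mathsf Hv=0$ for some $v\ne0$. Then $f(\Exp_{x^*}tv)-f(x^*)=O(|t|^s)$, since any cubic term vanishes by minimality. Hence $p\ge s$. At the smoothness assumed by \citet{chq}, and even with one more derivative, every growth exponent that permits a singular Hessian falls in the first row. Singular Hessians enter the second row as soon as $s>4$.

\subsection{Worst-case risk}

Laws close to a degenerate law can mislead the selection step. The safeguard \eqref{eq:safe} limits the resulting error.

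\begin{theorem}[Cost of selection]\label{thm:price}
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{ass:global}--\ref{ass:local} with $p>2$, take $\kappa=1$ in \eqref{eq:pilot}. Whether or not $s>p$, uniformly,
\[
 \E d(x_N^\dagger,x^*)^2\le C\omega_N^{2/(p-1)}.
\]
\item[(b)] Let $p\ge4$ be even, and let $s>2$ and $\lambda\in[0,1)$. On every $\M$ there are a $C^\infty$ loss and two-state laws indexed by $a\in[0,1]$ that satisfy the assumptions with common constants and have the following property. Every estimator with $\E_0d(\widetilde x_N,x_0^*)^2=O(N^{-1})$ obeys, for all large $N$,
\[
 \sup_a\E_ad(\widetilde x_N,x_a^*)^2\ge c\,(\tau_\lambda\log N/N)^{1/(p-1)}.
\]
\end{enumerate}
\end{theorem}

The two bounds match for the second choice in \eqref{eq:omega}. If the growth exponent is exact and known, selection is unnecessary.

\begin{proposition}\label{prop:exact}
Let $p\ge4$ be even and $s>p$. Add to Assumptions~\ref{ass:global}--\ref{ass:local} the bound $f-f(x^*)\le C_0d(\cdot,x^*)^p$. Then an estimator that knows $p$ satisfies $\E d(\widetilde x_N,x^*)^2\le C\tau_\lambda/N$ uniformly.
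\end{proposition}

At $s=p$, the model of Theorem~\ref{thm:lower} satisfies the same two-sided growth condition and has minimax risk of order $(\tau_\lambda/N)^{1/(p-1)}$. The jump is therefore present in worst-case risk as well.

\subsection{Validity of confidence regions}

\begin{corollary}\label{cor:wald}
Under the conditions of Theorem~\ref{thm:upper}, suppose $\mathsf V\succ0$. For each $\alpha\in(0,1)$, the region $\mathcal R_{N,1-\alpha}$ has diameter $O_\Pbb(N^{-1/2})$, and $\Pbb\{x^*\in\mathcal R_{N,1-\alpha}\}\to1-\alpha$.
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{One flat direction on a surface}

Let $m=2$, $p=4$, and $s>4$, and suppose $\mathsf H$ has rank one. Write $f$ in a chart, with subscripts for partial derivatives, and label the coordinates so that $f_{22}>0$ at the minimizer. With $w=(f_{22},-f_{12})$, a regular system is
\[
 f_2=0,\qquad D^3f[w,w,w]=0.
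\]
Indeed, the first equation defines a curve parametrized by $u_1$. Let $V$ be the restriction of $f$ to it. Along this curve the second expression equals $f_{22}^3V'''$. At the minimizer, $V''=0$ by singularity, $V'''=0$ by minimality, and $V''''>0$ by quartic growth. Even in this simple case, following the valley leads to an equation that is nonlinear in the derivatives.

\subsection{Smeary Fr\'echet means on spheres}

Take $\ell(x,z)=\frac12d(x,z)^2$ on $\mathbb S^m$ with $m\ge5$. \citet[Theorem~3.1 of the arXiv version and its proof]{eltzner} constructs rotationally symmetric distributions with a unique mean $x^*$, support bounded away from $-x^*$, and
\[
 f(x)-f(x^*)=\{c+o(1)\}\,d(x,x^*)^4,\qquad c>0.
\]
Their sample Fr\'echet means converge at rate $N^{-1/6}$. The loss is smooth near $x^*$, uniformly over the support, so Assumption~\ref{ass:local} holds with $p=4$ and $s=5$. Theorem~\ref{thm:upper} gives rate $N^{-1/2}$ for independent or Markov samples.

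Here the extra information has a simple form. The Laplacian of the loss is $1+(m-1)d\cot d$, and $\Delta f(x)=\{4(m+2)c+o(1)\}d(x,x^*)^2$. Thus $x^*$ is a nondegenerate local minimizer of $\E\{d(x,\xi)\cot d(x,\xi)\}$. The estimator $x_N^\dagger$ does not rely on this symmetry. It is root-$N$ consistent at every law with at least quartic growth and support bounded away from the antipode of the mean.

\section{Discussion}\label{sec:discussion}

For $p>2$, root-$N$ estimation is possible for all losses and laws exactly when smoothness exceeds the growth exponent. Up to that threshold, additional derivatives give no improvement in rate over SAA.

The positive result is asymptotic. Coverage holds at each fixed law, and the sample size needed for correct selection depends on that law. The limiting covariance can depend on the charts and the order of the list, and we make no efficiency claim at singular laws. Our proof also gives no useful bound on the length of a complete list. Short explicit lists for quartic growth, and efficient combinations of several regular systems, would be natural next steps toward practical use.

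\appendix
\section*{Supplementary Material}

\section{Existence of regular equations}

We use four standard facts.
\begin{enumerate}
\item[(F1)] For a real closed field $R$, the field $R\langle\!\langle t\rangle\!\rangle$ of formal Puiseux series is real closed, with $t$ a positive infinitesimal \citep[Chapter~2]{bpr}. We write $\ord$ for the smallest exponent of a series, with $\ord0=\infty$.
\item[(F2)] A first-order statement with parameters in a real closed field keeps its truth value in every real closed extension. The theory of real closed fields is decidable \citep[Section~3.3]{marker}.
\item[(F3)] A set of first-order sentences with no model has a finite subset with no model \citep[Section~2.1]{marker}.
\item[(F4)] Let $R$ be a field of characteristic zero. A derivation from a subring of $R$ into $R$, that is, an additive map obeying the product rule, extends to a derivation of $R$ \citep[Chapter~II, \S17]{zs}.
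\end{enumerate}
Comparing orders along a curve of constrained critical points, as we do below, is in the spirit of the polar-curve method of \citet{teissier}.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Admissibility is a first-order property of the coefficients of $Q$:
\begin{equation}\label{eq:adm}
 \forall M\ \exists\rho>0\ \forall u:\quad |u|\le\rho\ \Longrightarrow\ Q(u)\ge M|u|^{k+1}.
\end{equation}
So is regularity of a given system. We first show that an admissible $Q=\sum a_Iu^I$ over any real closed field $R$ has a regular system. Suppose it has none.

\emph{Step 1: a derivation that acts like a translation.}
Let $y=\mathcal JQ(0)$, and let $\mathfrak a$ be the set of rational polynomials $\psi$ with $\psi(y)=0$. Consider the linear forms
\[
 v\longmapsto D\psi(y)\,D(\mathcal JQ)(0)\,v,\qquad\psi\in\mathfrak a.
\]
If they spanned the dual of $R^m$, some $m$ elements of $\mathfrak a$ would form a regular system. Hence some $v\ne0$ is annihilated by all of them. Relabel the coordinates so that $v_1\ne0$, and put $b=D(\mathcal JQ)(0)v$. Its entry $b_I$ is the coefficient of $u^I$ in the directional derivative $\partial_vQ$.

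By the choice of $v$, the rule $\der\{\psi(y)\}=D\psi(y)b$ is well defined on $\mathbb Q[y]$. It is a derivation, and we extend it to $R$ by (F4). It satisfies $\der a_I=b_I$ for $1\le|I|\le k-1$. The polynomial $\partial_vQ$ has degree at most $k-1$, and it has no constant term because $Q$ has a local minimum at $0$. Therefore
\begin{equation}\label{eq:der}
 \sum_I(\der a_I)u^I=\partial_vQ(u)+H(u),
\end{equation}
where $H$ is zero or homogeneous of degree $k$.

\emph{Step 2: the floor of a valley.}
Take $\rho\in R$ from \eqref{eq:adm} with $M=1$. By (F1) and (F2), $Q$ attains its minimum on
\[
 \{u\in R\langle\!\langle t\rangle\!\rangle^m:\ |u|\le\rho,\ u_1=t\}
\]
at some point $\gamma$. Put $V=Q(\gamma)$. By (F2),
\[
 0<|\gamma|^{k+1}\le V\le Q(t,0,\dots,0).
\]
Thus $V$ and $\gamma$ are infinitesimal. In particular $|\gamma|<\rho$, and so
\begin{equation}\label{eq:polar}
 \gamma_1=t,\qquad\partial_iQ(\gamma)=0\quad(i\ge2).
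\end{equation}
Let $n=\ord V$ and $g=\ord|\gamma|=\min_i\ord\gamma_i$. Then $n>0$ and $0<g\le1$. Since $\gamma$ is infinitesimal, \eqref{eq:adm} and (F2) give $V\ge M|\gamma|^{k+1}$ for every $M\in R$. Hence
\begin{equation}\label{eq:orders}
 n<(k+1)g.
\end{equation}

\emph{Step 3: comparison of orders.}
Apply $\der$ to Puiseux series coefficient by coefficient. This gives a derivation that sends $t$ to $0$ and never lowers the order. Formal differentiation in $t$ is another derivation. Applying both to $V=Q(\gamma)$ and using \eqref{eq:polar} gives
\[
 V'=\partial_1Q(\gamma),\qquad
 \der V=\sum_I(\der a_I)\gamma^I+\sum_i\partial_iQ(\gamma)\,\der\gamma_i=\sum_I(\der a_I)\gamma^I.
\]
By \eqref{eq:der} and \eqref{eq:polar}, it follows that
\[
 v_1V'=\der V-H(\gamma).
\]
The left side has order exactly $n-1$. On the right, $\ord\der V\ge n$, and \eqref{eq:orders} gives $\ord H(\gamma)\ge kg>n-g\ge n-1$. This is a contradiction.

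\emph{Step 4: finiteness.}
Treat the $a_I$ as constant symbols. Take the axioms of real closed fields, the sentence \eqref{eq:adm}, and, for each system, the sentence that it is not regular for $Q$ at $0$. We have shown that this set has no model. By (F3), finitely many systems form a complete list. Completeness of a finite list is itself a first-order sentence, so it is decidable by (F2). Enumerating systems until the list is complete is therefore a terminating algorithm.
\end{proof}

\section{Proofs for estimation and inference}

\subsection{Uniform concentration}

Under Assumption~\ref{ass:chain}, the Hoeffding inequality of \citet{fjs} states that, for $|h|\le b$ and $t>0$,
\begin{equation}\label{eq:hoeffding}
 \Pbb\Bigl\{\Bigl|\frac1N\sum_{i=1}^Nh(\xi_i)-\E_\pi h\Bigr|>t\Bigr\}\le2\exp\Bigl(-\frac{Nt^2}{2\tau_\lambda b^2}\Bigr).
\end{equation}
Choose $r_1>0$, depending only on the regularity constants, so that for some chart $U_{r_1}$ lies in the image of a Euclidean ball contained in $\varphi^{-1}(U_r)$. Let $W_N$ be the Lipschitz constant of $L_N-f$ on $U_{r_1}$. In any chart containing $x^*$, put $u^*=\varphi^{-1}(x^*)$ and $J=\mathcal J(f\circ\varphi)$. Near $u^*$, dominated convergence gives $J=\E J_N$ and $DJ=\E DJ_N$. Let $e_N$ be the maximum over these charts of
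\[
 |J_N(u^*)-J(u^*)|+\|DJ_N(u^*)-DJ(u^*)\|,
\]
and put $\eta_N=(\tau_\lambda\log N/N)^{1/2}$.

\begin{lemma}\label{lem:conc}
There are $C,A_0\ge1$, depending only on the regularity constants, such that $\Pbb\{W_N+e_N>Ct\sqrt{\tau_\lambda/N}\}\le2e^{-t^2}$ for all $t>0$, and the event
\[
 \Omega_N=\Bigl\{\sup_\M|L_N-f|\le N^{-1/4},\quad W_N+e_N\le A_0\eta_N\Bigr\}
\]
has probability at least $1-N^{-2}$ uniformly.
\end{lemma}

\begin{proof}
The variable $e_N$ involves finitely many bounded functions, so \eqref{eq:hoeffding} applies. On the Euclidean ball above, each first partial derivative of the loss is bounded and Lipschitz. By \eqref{eq:hoeffding}, the corresponding derivative of $(L_N-f)\circ\varphi$ is sub-Gaussian with scale $C\sqrt{\tau_\lambda/N}$, and its increments have scale $C|u-u'|\sqrt{\tau_\lambda/N}$. Dudley's tail bound \citep[Theorem~8.1.6]{vershynin} shows that its supremum over the ball is sub-Gaussian with scale $C\sqrt{\tau_\lambda/N}$. This bounds $W_N$, since the chart is bi-Lipschitz.

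Finally, take a net of $\M$ with mesh $N^{-1/4}/(4G)$ and $O(N^{m/4})$ points. A union bound shows that the first condition of $\Omega_N$ fails with probability at most $CN^{m/4}\exp(-c\sqrt N/\tau_\lambda)$. Taking $t^2=3\log N$ handles the second.
\end{proof}

On $\Omega_N$, every $x$ with $L_N(x)\le L_N(x^*)+\varepsilon$ satisfies
\begin{align}
 c_0d(x,x^*)^p&\le2N^{-1/4}+\varepsilon,\label{eq:loc1}\\
 c_0d(x,x^*)^p&\le f(x)-f(x^*)\le W_Nd(x,x^*)+\varepsilon\qquad\text{if }x\in U_{r_1}.\label{eq:loc2}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:saa}]
On $\Omega_N$, for large $N$, \eqref{eq:loc1} places $\widehat x_N$ in $U_{r_1}$. By \eqref{eq:loc2}, its error is at most $(W_N/c_0)^{1/(p-1)}$, and its excess loss is at most $W_N$ times this. Integrate the tail bound for $W_N$. The complement of $\Omega_N$ contributes $O(N^{-2})$.
\end{proof}

\subsection{Selection and Newton refinement}

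\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants in this proof may depend on the loss and the law. We work on $\Omega_N$, with $N$ larger than a deterministic threshold.

\emph{Step 1: a regular candidate exists.}
Call $(\Psi,\varphi)$ regular if $x^*\in\varphi(\B_1)$ and $\Psi$ is regular for $f\circ\varphi$ at $u^*$. In a chart with $x^*\in\varphi(\B_1)$, Taylor's theorem gives
\[
 f(\varphi(u^*+u))-f(x^*)=Q(u)+O(|u|^s),
\]
where $Q$ has degree at most $k$ and $Q(0)=0$. Since $p<s$, \eqref{eq:growth} yields $Q(u)\ge c|u|^p$ near $0$. Since $p<k+1$, the polynomial $Q$ is admissible. Completeness of the list gives a regular candidate.

\emph{Step 2: the first regular candidate is selected.}
Fix $0<\rho<\min(\kappa,1/4)/p$. By \eqref{eq:loc1}, $d(\bar x_N,x^*)=o(N^{-\rho})$. If $x^*\notin\varphi(\B_1)$, its distance from $\varphi(\B_{1-\epsilon_N})$ is at least $c\epsilon_N$, so the first test in \eqref{eq:test} fails. Otherwise that test succeeds. In this case put $F=\Psi\circ J$. The chain rule and Assumption~\ref{ass:local} give, on a fixed ball about $u^*$,
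\begin{align}
 |F_N(u)-F(u^*)|+\|DF_N(u)-DF(u^*)\|&\le C(\eta_N+|u-u^*|^\beta),\label{eq:close}\\
 \|DF_N(u)-DF_N(u')\|&\le C|u-u'|^\beta.\label{eq:holder}
\end{align}
At $u_0$, the right side of \eqref{eq:close} is $o(\epsilon_N)$. Since $\epsilon_N\to0$, the second test succeeds exactly when $F(u^*)=0$, and the third exactly when $\det DF(u^*)\ne0$. There are finitely many candidates, so the claim follows. Fix the selected candidate and put $A=DF(u^*)$.

\emph{Step 3: the iterates.}
By \eqref{eq:close}, $\|DF_N(u)^{-1}\|\le C$ whenever $|u-u^*|\le N^{-\rho}$. Let $d_t=|u_t-u^*|$. If $d_t\le N^{-\rho}$, expanding $F_N(u^*)$ about $u_t$ and using \eqref{eq:holder} gives
\begin{equation}\label{eq:newton}
 u_{t+1}-u^*=-DF_N(u_t)^{-1}F_N(u^*)+O(d_t^{1+\beta}).
\end{equation}
As $|F_N(u^*)|\le C\eta_N$, this implies $d_{t+1}\le C_1\eta_N+N^{-\rho\beta/2}d_t$. By induction, $d_t\le N^{-\rho}$ and $d_t\le2C_1\eta_N+N^{-t\rho\beta/2}$ for all $t$. Thus $d_t\le C\eta_N$ once $t\ge1/(\rho\beta)$, in particular for $t=T_N-1$ and $t=T_N$.

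At $t=T_N-1$ we have $DF_N(u_t)^{-1}=A^{-1}+O(\eta_N^\beta)$. Also
\[
 F_N(u^*)=D\Psi(J(u^*))\{J_N(u^*)-J(u^*)\}+O(\eta_N^2).
\]
Insert both into \eqref{eq:newton}, and use $\Log_{x^*}\varphi(u)=D\varphi(u^*)(u-u^*)+O(|u-u^*|^2)$. This proves \eqref{eq:bahadur} for $x'$, with
\begin{equation}\label{eq:influence}
 \zeta(z)=-D\varphi(u^*)A^{-1}D\Psi(J(u^*))\{j(u^*,z)-J(u^*)\}.
\end{equation}
We set $\zeta=0$ on the exceptional null set in Assumption~\ref{ass:local}.

\emph{Step 4: the safeguard accepts.}
Both $x'$ and $\bar x_N$ lie in $U_{r_1}$, and $f(x')-f(x^*)\le Cd(x',x^*)^2\le C\eta_N^2$. Hence
\[
 L_N(x')-L_N(\bar x_N)\le f(x')-f(\bar x_N)+W_Nd(x',\bar x_N)\le C\eta_N^2+A_0\eta_Nd(x',\bar x_N).
\]
Both choices in \eqref{eq:omega} eventually satisfy $\omega_N\ge A_0\eta_N$. So \eqref{eq:safe} holds and $x_N^\dagger=x'$.

\emph{Step 5: limits.}
The lag-$h$ covariance of $\zeta$ is $O(\lambda^h)$, so $\mathsf V$ exists. The chain is ergodic, and $\zeta=(\mathrm{Id}-\mathsf P)\sum_{h\ge0}\mathsf P^h\zeta$ in $L^2(\pi)$. For a stationary ergodic chain, every function in the range of $\mathrm{Id}-\mathsf P$ on $L^2(\pi)$ satisfies the central limit theorem \citep{gl}. The Cram\'er--Wold device and \eqref{eq:bahadur} give the normal limit.

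On $\Omega_N$, the vector $v=\Log_{x^*}(x_N^\dagger)$ satisfies $\|v\|=d(x_N^\dagger,x^*)\le C\eta_N$ and
\[
 f(x_N^\dagger)-f(x^*)=\tfrac12\langle v,\mathsf Hv\rangle+O(\eta_N^{\min(s,3)}).
\]
This remainder is $o(N^{-1})$, and the one in \eqref{eq:bahadur} is $o(N^{-1/2})$. Off $\Omega_N$, all terms are bounded and contribute $O(N^{-2})$ in expectation. The two risk expansions follow. If $\mathsf H\succ0$, the gradient system is regular and is selected. Then $A=D\varphi(u^*)^*\mathsf HD\varphi(u^*)$, and \eqref{eq:influence} reduces to $-\mathsf H^{-1}\grad\ell(x^*,z)$.
\end{proof}

\subsection{Worst-case upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:price}(a)]
Work on $\Omega_N$, and put $\delta=\omega_N^{1/(p-1)}$. Since $p>2$, for large $N$ we have $W_N\le\omega_N=\delta^{p-1}$ and $N^{-1}+\omega_N^2\log N\le\delta^p$. By \eqref{eq:loc1} and \eqref{eq:loc2}, $d(\bar x_N,x^*)\le C\delta$.

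Suppose $x'$ is accepted, and write $d'=d(x',x^*)$. By \eqref{eq:pilot} and \eqref{eq:safe},
\[
 L_N(x')\le L_N(x^*)+\delta^{p-1}d'+C\delta^p.
\]
The added terms tend to zero uniformly, so \eqref{eq:loc1} places $x'$ in $U_{r_1}$. Now \eqref{eq:loc2} gives $c_0(d')^p\le2\delta^{p-1}d'+C\delta^p$, and hence $d'\le C\delta$. The complement of $\Omega_N$ contributes $O(N^{-2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Here $k\ge p$. Take the first chart with $\widehat x_N\in\varphi(\B_1)$, and let $S_N=D^{p-1}(L_N\circ\varphi)$. Let $\widetilde u$ minimize $\|S_N\|$ over the points of $N^{-1}\mathbb Z^m$ within distance $\epsilon_N$ of $\varphi^{-1}(\widehat x_N)$. Return $\varphi(\widetilde u)$, or $\widehat x_N$ if this is undefined.

Work on $\Omega_N$ with $N$ large. By \eqref{eq:loc1}, the chart contains $x^*$, the searched set lies within $2\epsilon_N$ of $u^*$, and it contains a point within $\sqrt m/N$ of $u^*$. Two-sided growth makes the derivatives of $f\circ\varphi$ of orders $1,\dots,p-1$ vanish at $u^*$. It also gives $D^p(f\circ\varphi)(u^*)[v,\dots,v]\ge c|v|^p$. Thus $S=D^{p-1}(f\circ\varphi)$ satisfies $S(u^*)=0$ and $\|DS(u^*)v\|\ge c|v|$.

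Within $2\epsilon_N$ of $u^*$ we have $\|DS_N-DS(u^*)\|\le C(\eta_N+\epsilon_N^\beta)\le c/2$. Therefore
\[
 \tfrac c2|\widetilde u-u^*|\le\|S_N(\widetilde u)-S_N(u^*)\|\le2\|S_N(u^*)\|+C/N\le C(e_N+1/N).
\]
Square and apply Lemma~\ref{lem:conc}. All constants are uniform.
\end{proof}

\subsection{Batch means}

\begin{proof}[Proof of Corollary~\ref{cor:wald}]
Use the first regular candidate, which is selected on $\Omega_N$. Let $Z_l$ be $b_N^{-1/2}$ times the sum of $j(u^*,\xi_i)-J(u^*)$ over batch $l$. Then $\E Z_lZ_l^\top$ converges to the long-run covariance $\Sigma$ of $j(u^*,\xi_i)$, and $\E|Z_l|^4\le C$ by \eqref{eq:hoeffding}.

If $X$ depends on observations up to time $i$ and $X'$ on those from time $i+h$ onward, conditioning on $\xi_i$ and $\xi_{i+h}$ gives $|\Cov(X,X')|\le\lambda^h\|X\|_2\|X'\|_2$. For $l\ne l'$, entries of $Z_lZ_l^\top$ and $Z_{l'}Z_{l'}^\top$ thus have covariance $O(\lambda^{|l-l'|})$, as do entries of $Z_l$ and $Z_{l'}$. By Chebyshev's inequality, the sample covariance of the $Z_l$ converges in probability to $\Sigma$.

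Replacing $j(u^*,\cdot)$ by $j(u^\dagger,\cdot)$ changes each $Z_l$ by at most $C\sqrt{b_N}\,\eta_N\to0$ on $\Omega_N$, so the limit is unchanged. The linear map defining $Y_i$ converges to the one in \eqref{eq:influence}. Hence $\widehat{\mathsf V}_N\to\mathsf V$ in probability in the coordinate frame.

The tangent ellipsoid therefore has diameter $O_\Pbb(N^{-1/2})$ and lies within the injectivity radius with probability tending to one. On that event and $\Omega_N$, coverage means that $\Log_{x_N^\dagger}(x^*)$ belongs to the ellipsoid. This vector equals $D\varphi(u^\dagger)(u^*-u^\dagger)+O(\eta_N^2)$. Theorem~\ref{thm:upper} and Slutsky's lemma give a $\chi_m^2$ limit for its Wald statistic.
\end{proof}

\section{Lower-bound constructions}

\subsection{A convex function that degenerates on a Cantor set}

Let $p>2$ and $\varrho(t)=\operatorname{dist}(t,\K)$. On each bounded component $(b,b')$ of $\R\setminus\K$, put
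\[
 w(t)=\Bigl\{\frac{(t-b)(b'-t)}{b'-b}\Bigr\}^{p-2},
\]
and put $w=\varrho^{p-2}$ elsewhere. For $p=2$, put $w\equiv1$. Define $\psi$ by $\psi''=w$ and $\psi(0)=\psi'(0)=0$.

\begin{lemma}\label{lem:cantor}
The function $\psi$ is of class $\mathcal C^p$ on bounded intervals if $p>2$, and is smooth if $p=2$. For $a,a'\in\K$ and $|t|\le3$,
\begin{gather}
 c|t-a|^p\le\psi(t)-\psi(a)-\psi'(a)(t-a)\le|t-a|^p,\label{eq:bregman}\\
 |\psi'(a)-\psi'(a')|\le|a-a'|^{p-1}.\label{eq:slope}
\end{gather}
The lower bound in \eqref{eq:bregman} holds for all $a\in[0,1]$.
\end{lemma}

\begin{proof}
Only $p>2$ needs proof. The expression in braces lies between $\varrho/2$ and $\varrho$. Its first derivative is bounded by $1$, its second by $1/\varrho$, and the others vanish. Hence $|w^{(i)}|\le C_i\varrho^{p-2-i}$ off $\K$.

Write $p-2=n+\beta'$ with $n\ge0$ an integer and $0<\beta'\le1$. These bounds show inductively that $w,\dots,w^{(n)}$ exist everywhere and vanish on $\K$. If $|t-t'|<\varrho(t)/2$, the mean value theorem gives
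\[
 |w^{(n)}(t)-w^{(n)}(t')|\le C\varrho(t)^{\beta'-1}|t-t'|\le C|t-t'|^{\beta'}.
\]
Otherwise $\varrho(t),\varrho(t')\le3|t-t'|$, and the same final bound follows from $|w^{(n)}|\le C\varrho^{\beta'}$. This proves the smoothness claim.

The upper bounds follow by integrating $w(v)\le|v-a|^{p-2}$. For the lower bound, the middle term of \eqref{eq:bregman} is the integral of $|t-v|w(v)$ over the segment between $a$ and $t$. The half of this segment nearer to $a$ contains an interval $[i3^{-l},(i+1)3^{-l}]$ with $l\ge0$ and $3^{-l}\ge|t-a|/12$. The open middle third of that interval misses $\K$. On its middle ninth, $\varrho\ge3^{-l-2}$ and $|t-v|\ge|t-a|/2$. Integrating over this ninth gives the bound.
\end{proof}

\subsection{A two-state family on a compact manifold}\label{sec:family}

We use the cutoff construction and refresh kernel of \citet{chq}. Rescale a chart to obtain $\varphi:\B_4\to\M$. Write $u=(u_1,u')$, put $\Lambda=4\psi'(1)$, and define
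\[
 h(u,z)=\psi(u_1)+|u'|^p-\Lambda zu_1,\qquad M=1+\sup_{\B_3\times\{\pm1\}}h.
\]
Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $\B_2$ and compactly supported in $\B_3$. Set
\[
 \ell(\varphi(u),z)=\chi(u)h(u,z)+\{1-\chi(u)\}M,
\]
and $\ell=M$ off the chart. The argument of Lemma~\ref{lem:cantor}, with $\varrho=|u'|$, shows that $|u'|^p$ is of class $\mathcal C^p$. So the loss is of class $\mathcal C^p$ on all of $\M$, and it is smooth when $p=2$.

For $a\in[0,1]$, let $\pi_a$ be the distribution on $\{\pm1\}$ with mean $\theta_a=\psi'(a)/\Lambda\in[0,1/4]$. Use the kernel $\lambda\delta_z+(1-\lambda)\pi_a$, which acts as multiplication by $\lambda$ on mean-zero functions. Put $x_a^*=\varphi(a,0)$ and $h_a^*=h((a,0),\theta_a)\le M-1$. Then
\begin{align*}
 f_a(\varphi(u))-f_a(x_a^*)
 ={}&\chi(u)\{\psi(u_1)-\psi(a)-\psi'(a)(u_1-a)+|u'|^p\}\\
 &+\{1-\chi(u)\}(M-h_a^*).
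\end{align*}
For $a\in\K$, \eqref{eq:bregman} gives \eqref{eq:twosided} on $\varphi(\B_2)$. Outside that set, both excess loss and distance are bounded above and below by positive constants. This proves \eqref{eq:twosided} and verifies the assumptions.

A trajectory is a function of independent refresh indicators and of the fresh draws from $\pi_a$. The indicators have a distribution that does not depend on $a$. The expected number of draws is $1+(N-1)(1-\lambda)$, which is at most $3N/\tau_\lambda$ for $N\ge\tau_\lambda$. Moreover,
\[
 \KL(\pi_a\|\pi_{a'})\le\frac{(\theta_a-\theta_{a'})^2}{1-\theta_{a'}^2}\le2(\theta_a-\theta_{a'})^2.
\]
By data processing, the path distributions satisfy
\begin{equation}\label{eq:kl}
 \KL(\Pbb_a^N\|\Pbb_{a'}^N)\le6(N/\tau_\lambda)(\theta_a-\theta_{a'})^2,\qquad N\ge\tau_\lambda.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\sigma_n:\K\to\K$ switch the $n$th ternary digit between $0$ and $2$. It preserves $\mu$ and moves each point by $2\cdot3^{-n}$. By \eqref{eq:slope} and \eqref{eq:kl}, the divergence between the path distributions at $a$ and $\sigma_na$ is at most $C(N/\tau_\lambda)3^{-n(2p-2)}$.

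For $N\ge\tau_\lambda$, let $n(N)$ be the least positive integer that makes this bound at most $1/2$. Then $n(N)\to\infty$, and the two minimizers are at distance at least $2c(\tau_\lambda/N)^{1/(2p-2)}$ for a suitable $c>0$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Write $g_N(a)$ for the probability in \eqref{eq:lower}, which is a Borel function of $a$. An estimate cannot be strictly within the stated distance of both minimizers, so
\begin{equation}\label{eq:pair}
 g_N(a)+g_N(\sigma_{n(N)}a)\ge\tfrac12,\qquad a\in\K.
\end{equation}
This proves the claim for each $N$.

The fixed-law claim is an analogue of the theorem of \citet{lecam} that superefficiency is confined to a null set. For an integer $N_1\ge\tau_\lambda$, let
\[
 E=\{a\in\K:\ g_N(a)<\tfrac14\text{ for all }N\ge N_1\}.
\]
By \eqref{eq:pair}, $E$ and $\sigma_{n(N)}E$ are disjoint for $N\ge N_1$. Given $\varepsilon>0$, choose a set $E'$ determined by finitely many digits with $\mu(E\triangle E')<\varepsilon$. For large $N$, the map $\sigma_{n(N)}$ leaves $E'$ invariant, so
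\[
 2\mu(E)=\mu(E\triangle\sigma_{n(N)}E)<2\varepsilon.
\]
Thus $\mu(E)=0$. Taking the union over $N_1$ completes the proof.
\end{proof}

\subsection{The logarithmic factor}

\begin{proof}[Proof of Theorem~\ref{thm:price}(b)]
We follow the constrained-risk argument of \citet{bl}. Repeat the construction of Appendix~\ref{sec:family} with $\psi(t)=t^p$. The loss is now $C^\infty$, and $\theta_a=a^{p-1}/4$. Since $0\in\K$, we have $p(p-1)|t|^{p-2}\ge w(t)$. The lower bound in \eqref{eq:bregman}, and hence \eqref{eq:growth}, therefore holds with a common constant for all $a\in[0,1]$.

For large $N$, choose $a=a(N)$ with $\theta_a^2=\tau_\lambda\log N/(48N)$. Then $\delta_N:=d(x_0^*,x_a^*)\asymp(\tau_\lambda\log N/N)^{1/(2p-2)}$. Let $E_N=\{d(\widetilde x_N,x_0^*)\ge\delta_N/2\}$. By Markov's inequality and $p\ge4$,
\[
 \Pbb_0(E_N)=O(N^{-1+1/(p-1)})\le N^{-1/2}
\]
for large $N$. Data processing and \eqref{eq:kl} give
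\[
 \tfrac18\log N\ge\KL(\Pbb_a^N\|\Pbb_0^N)\ge\tfrac12\Pbb_a(E_N)\log N-\log2.
\]
Hence $\Pbb_a(E_N)\le1/2$ for large $N$. Off $E_N$, the estimate is at distance at least $\delta_N/2$ from $x_a^*$. Therefore $\E_ad(\widetilde x_N,x_a^*)^2\ge\delta_N^2/8$.
\end{proof}

\end{document}
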